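# A Short Convergence Proof for the Partial Regularization Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ruszczyński's partial regularization method converges to a saddle point of a finite convex-concave function on $R^n\times R^m$, over a product of closed convex sets, whenever such a point exists. We give a short proof of this theorem under the original assumptions. One elementary bound on function values controls both the length of the steps and the passage to the limit. The proof needs neither continuity of the proximal mappings nor boundedness of the predictions or directions. It also covers variable regularization parameters that are bounded above and satisfy a divergence condition.

*Key words:* Saddle point, partial regularization, subgradient method, Nikaidô–Isoda function.

## 1. Introduction

Consider a function $L:R^n\times R^m\to R$, convex in its first argument and concave in its second, and nonempty closed convex sets $X\subset R^n$ and $Y\subset R^m$. A pair $(\hat x,\hat y)\in X\times Y$ is a *saddle point* if

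$$L(\hat x,y)\le L(\hat x,\hat y)\le L(x,\hat y)\qquad\text{for all }x\in X,\ y\in Y. \tag{1.1}$$

The method of Ruszczyński [13] computes a proximal prediction of each variable and uses it in a subgradient step for the other. It is a relative of the extragradient method [7] that requires no smoothness. The main result of [13], Theorem 2 there, says that the iterates converge to a saddle point whenever there is one. Our aim is a simpler proof of that theorem.

The original proof uses optimality conditions with conjugate cones to estimate an error function $E$ and to identify its zeros. It then shows, with an orthogonal decomposition along cones, that the distance to each saddle point decreases. Finally, it asserts that the directions are bounded and that $E$ vanishes at an accumulation point. The natural justification of these last two steps needs continuity of the proximal mappings and local boundedness of the partial subdifferentials, both jointly in $(x,y)$. It also needs a second error function, because $E$ need not be lower semicontinuous.

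The method was extended to general perturbations by Kallio and Ruszczyński [6] and to convex games by Flåm and Ruszczyński [4]. There are also interior point [5] and distributed [2] variants. In work on related methods for equilibrium problems, boundedness of the predictions is likewise obtained from a lemma on subdifferentials (see, e.g., [3]). Our step-by-step comparison is with [13]; of [4, 5, 6] we have consulted only the abstracts.

We replace the continuity and boundedness arguments by one inequality:

$$L(x,\eta)-L(\xi,y)\le M\,\|(x,y)-(\xi,\eta)\|.$$

It holds for $(x,y)$ in a bounded set and for *all* $(\xi,\eta)$, so it can be applied to a prediction about which nothing is yet known. At distance one from the iterate, it shows that a short step forces the prediction to be close to the iterate. At the iterate itself, it shows that a close prediction forces (1.1) to hold approximately.

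The ingredients have known sources. The left-hand side above is the function of Nikaidô and Isoda [8], already combined with partial regularization in [4]. The inequality is an elementary case of local boundedness for monotone operators and bifunctions [11, 1], and we prove it directly. Estimate (2.5) below is Lemma 1 of [13], which we prove from the usual inequality for a proximal subproblem (cf. [10]). The decreasing-distance argument is that of [13] and of Polyak [9]. Our contribution is the twofold use of the inequality just described.

Section 2 contains two short lemmas, section 3 recalls the method, and section 4 proves the theorem. Section 5 applies the same proof to variable parameters.

We use only the following textbook facts. A finite convex function $\varphi$ on a Euclidean space is continuous, has subgradients everywhere, and has directional derivatives

$$\varphi'(w;h)=\max_{g\in\partial\varphi(w)}\langle g,h\rangle \tag{1.2}$$

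(see [12, Corollary 10.1.1 and Theorem 23.4]). The projection $\Pi_C$ on a nonempty closed convex set $C$ is non-expansive and satisfies $\langle a-\Pi_Ca,\,c-\Pi_Ca\rangle\le0$ for all $c\in C$. We write $\partial_xL$ for the subdifferential of $L$ in $x$, and $\partial_yL$ for its subdifferential in $y$ in the concave sense.

## 2. The gap function

Put $Z=X\times Y$. For $z=(x,y)$ and $w=(\xi,\eta)$ in $R^{n+m}$, let

$$F(z,w)=L(x,\eta)-L(\xi,y).$$

This function is convex in $z$ and concave in $w$. It satisfies $F(z,w)=-F(w,z)$ and $F(z,z)=0$. A point $\hat z\in Z$ is a saddle point if and only if

$$F(\hat z,u)\le0\qquad\text{for all }u\in Z. \tag{2.1}$$

Indeed, (1.1) gives (2.1), and the choices $u=(\hat x,y)$ and $u=(x,\hat y)$ give back (1.1).

**Lemma 1.** *For every bounded set $B\subset R^{n+m}$ there is $M>0$ such that*

$$F(v,w)\le M\|v-w\|\qquad\text{for all }v\in B,\ w\in R^{n+m}. \tag{2.2}$$

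**Proof.** Take a closed cube $Q$ containing all points within distance one of $B$. The finitely many concave functions $F(p,\cdot)$, with $p$ a vertex of $Q$, are continuous, so they have a common upper bound $M>0$ on $Q$. By convexity in the first argument, $F\le M$ on $Q\times Q$.

Write $v-w=te$ with $t\ge0$ and $\|e\|=1$. Since $(1+t)v=w+t(v+e)$, convexity of $F(\cdot,v)$ gives

$$0=(1+t)F(v,v)\le F(w,v)+tF(v+e,v)\le-F(v,w)+tM.\qquad\square$$

Fix $\rho>0$. The *prediction* at $z=(x,y)\in Z$ is the point

$$w=(\xi,\eta)=\arg\min_{u\in Z}\Big[F(u,z)+\frac\rho2\|u-z\|^2\Big]. \tag{2.3}$$

It exists and is unique by strong convexity. The problem splits into the two subproblems of [13]: $\xi$ minimizes $L(\cdot,y)+\frac\rho2\|\cdot-x\|^2$ on $X$, and $\eta$ maximizes $L(x,\cdot)-\frac\rho2\|\cdot-y\|^2$ on $Y$. The *error* at $z$ is

$$E(z)=\max_{g\in\partial_xL(\xi,y)}\langle g,x-\xi\rangle-\min_{h\in\partial_yL(x,\eta)}\langle h,y-\eta\rangle. \tag{2.4}$$

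**Lemma 2.** *Let $w$ be the prediction at $z\in Z$, and let $r=\|z-w\|$. Then*

$$\rho r^2\le E(z)\le F(z,w), \tag{2.5}$$

$$F(z,u)\le F(z,w)+\rho r\|u-z\|\qquad\text{for all }u\in Z. \tag{2.6}$$

**Proof.** Let $\varphi=F(\cdot,z)$. Formula (1.2), applied to each of the two terms of $\varphi$, shows that $E(z)=\varphi'(w;z-w)$. For $u\in Z$, the objective in (2.3) has a nonnegative derivative at $w$ in the direction $u-w$. Hence

$$\rho\langle z-w,u-w\rangle\le\varphi'(w;u-w)\le\varphi(u)-\varphi(w)=F(z,w)-F(z,u).$$

For $u=z$ this is (2.5). For general $u$ it gives (2.6), because $\langle z-w,u-w\rangle=r^2+\langle z-w,u-z\rangle\ge-r\|u-z\|$. $\square$

## 3. The method

In this notation, the method of [13] starts from any $z^0\in Z$, fixes $\gamma\in(0,2)$, and repeats the following for $k=0,1,\dots$.

**Prediction.** Let $w^k=(\xi^k,\eta^k)$ be the prediction at $z^k=(x^k,y^k)$, and let $E_k=E(z^k)$.

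**Stopping test.** Terminate if $E_k=0$.

**Direction.** Pick any $g_x^k\in\partial_xL(x^k,\eta^k)$ and $g_y^k\in\partial_yL(\xi^k,y^k)$, so that $g^k=(g_x^k,-g_y^k)$ is a subgradient of $F(\cdot,w^k)$ at $z^k$. Pick any closed convex cones $C_X^k\supset X-x^k$ and $C_Y^k\supset Y-y^k$. With $C^k=C_X^k\times C_Y^k$, put

$$d^k=\Pi_{C^k}(-g^k).$$

**Step.** Put

$$\tau_k=\frac{\gamma E_k}{\|d^k\|^2},\qquad z^{k+1}=\Pi_Z(z^k+\tau_kd^k). \tag{3.1}$$

A cone contains $X-x^k$ exactly when it contains all feasible directions at $x^k$, and projections on products act componentwise. This is therefore the original method, with all its freedom in the choice of subgradients and cones.

## 4. Convergence

**Theorem 1** (Ruszczyński [13, Theorem 2]). *Let $L$ be finite and convex-concave on $R^n\times R^m$, let $X$ and $Y$ be closed and convex, and suppose that $L$ has a saddle point over $X\times Y$. Then the method is well defined, and it either stops at a saddle point or generates a sequence converging to one.*

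**Proof.** Write $r_k=\|z^k-w^k\|$. If $E_k=0$, then $w^k=z^k$ by (2.5), and (2.6) shows that $z^k$ satisfies (2.1).

Suppose that $E_k>0$, and let $z^*$ be any saddle point. The convex cone $C^k$ contains $d^k+(z^*-z^k)$, so the projection inequality gives $\langle g^k+d^k,z^*-z^k\rangle\ge0$. By the subgradient inequality, (2.1) and (2.5),

$$\langle d^k,z^*-z^k\rangle\ge\langle g^k,z^k-z^*\rangle\ge F(z^k,w^k)-F(z^*,w^k)\ge F(z^k,w^k)\ge E_k. \tag{4.1}$$

In particular $d^k\ne0$, so (3.1) makes sense. As $\Pi_Z$ is non-expansive,

$$\|z^{k+1}-z^*\|^2\le\|z^k+\tau_kd^k-z^*\|^2\le\|z^k-z^*\|^2-\gamma(2-\gamma)\frac{E_k^2}{\|d^k\|^2}. \tag{4.2}$$

Assume now that the method never stops. By (4.2), $\{z^k\}$ is bounded and $E_k/\|d^k\|\to0$. Take $M$ from Lemma 1 for the set of all points within distance one of some $z^k$.

First apply (2.2) at $v=z^k+g^k/\|g^k\|$. Since $0\in C^k$ and $F(z^k,w^k)\ge0$,

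$$0<\|d^k\|\le\|g^k\|=\langle g^k,v-z^k\rangle\le F(v,w^k)-F(z^k,w^k)\le M(1+r_k). \tag{4.3}$$

With (2.5), this gives $\rho r_k^2/(1+r_k)\le ME_k/\|d^k\|\to0$. Hence $r_k\to0$.

Next apply (2.2) at $v=z^k$. Then (2.6) yields

$$F(z^k,u)\le r_k\big(M+\rho\|u-z^k\|\big)\qquad\text{for all }u\in Z. \tag{4.4}$$

For fixed $u$, the right-hand side tends to zero and the convex function $F(\cdot,u)$ is continuous. Thus an accumulation point $\hat z\in Z$ of $\{z^k\}$ satisfies (2.1) and is a saddle point. By (4.2) with $z^*=\hat z$, the numbers $\|z^k-\hat z\|$ decrease. A subsequence of them tends to zero, so $z^k\to\hat z$. $\square$

The limit is taken in (4.4), at a fixed point $u$, so the dependence of the prediction or of $E$ on $z$ plays no role. The function $E$ can indeed fail to be lower semicontinuous. For $L(x,y)=\max(x,2x)$, $X=[-1,\infty)$, $Y=\{0\}$ and $\rho=1$, we have $E(x,0)=1$ for $0\le x<1$, while $E(1,0)=2$.

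## 5. Application to variable parameters

The remarks after the theorem in [13] propose a wider range of stepsizes and parameters that change with $k$. Since $M$ does not involve $\rho$, the proof extends to this case, provided that the regularization parameters are bounded above.

**Corollary 1.** *Under the assumptions of Theorem 1, let iteration $k$ use a parameter $\rho_k>0$ and any stepsize with*

$$\lambda_k\rho_kr_k^2\le\tau_k\|d^k\|^2\le\gamma_kF(z^k,w^k),\qquad 0<\lambda_k\le\gamma_k<2.$$

*If $\sup_k\rho_k<\infty$ and $\sum_k\lambda_k(2-\gamma_k)\rho_k^2=\infty$, then the conclusion of Theorem 1 holds.*

**Proof.** The stopping case and (4.1) are unchanged. By (4.1) and (2.5), step $k$ reduces the squared distance to every saddle point by at least

$$(2-\gamma_k)\tau_kF(z^k,w^k)\ge\lambda_k(2-\gamma_k)\rho_k^2\,\frac{r_k^4}{\|d^k\|^2}.$$

So the iterates are bounded and (4.3) holds. If the method never stops, it follows that

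$$\sum_k\lambda_k(2-\gamma_k)\rho_k^2\,\frac{r_k^4}{(1+r_k)^2}<\infty.$$

Hence there is a subsequence along which $r_k\to0$ and $z^k$ converges. Its limit is a saddle point, by (4.4) with the bounded numbers $\rho_k$ in place of $\rho$. The whole sequence converges as before. $\square$

The upper bound on $\rho_k$ does not appear in the remark in [13], but it cannot simply be omitted. Take $L(x,y)=x$, $X=[0,\infty)$, $Y=\{0\}$, $x^0=3$, $\rho_k=2^k$ and $\lambda_k=\gamma_k=1$. Then $d^k=(-1,0)$ and $r_k=\tau_k=2^{-k}$. Thus $x^k=1+2^{1-k}\to1$, although the only saddle point is $(0,0)$. This concerns only that remark, and not the theorem, in which $\rho$ is fixed.
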